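# Exact Observability of Rotational Calibration for (Global-pose aided) VIO under Arbitrary Smooth Motion in Generic Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotation between a camera and an IMU can be calibrated online only if the motion makes it observable. Song, Richard and Olivares-Mendez showed that pure translation along a straight line hides at least one of its degrees of freedom (DoF). We find the exact unobservable directions for every smooth motion, assuming noise-free measurements, constant unknown IMU biases and three generic features. Pure visual-inertial odometry (VIO) loses all three DoF exactly when both IMU readings are constant. Otherwise it loses at most one, except on an explicit family of motions where two are lost if the time offset is also estimated. These conclusions fail with only two features. With global pose measurements, a moving platform loses at most one DoF. For known lever arm and time offset, we list all degenerate motions. In that setting, with six generic features, we also prove that the rotations consistent with the nonlinear measurements form one point, two points, an arc or circle about a single axis, or all of $SO(3)$.

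## I. Introduction

VIO tracks a platform by combining images with gyroscope and accelerometer readings [1]. The sensors work in different frames, so the estimator needs the rotation between them. Widely used systems refine this rotational extrinsic parameter during operation [2], [3]. Whether the refinement can succeed depends on the motion.

Under sufficient excitation the extrinsic parameter is observable, with a calibration target [4] or without one [5]. Later studies exhibit unobservable directions for selected motions [6]–[9], or compute them symbolically once a motion constraint is prescribed [10]. Constant IMU readings are known to hide a time offset [10], [11].

The closest work is that of Song, Richard and Olivares-Mendez [12]. Correcting [7], [8], they prove that pure translation along a straight line hides at least one rotational DoF, with or without global pose measurements. For pure VIO at constant velocity, all three are hidden. Their proofs exhibit null vectors of the observability matrix and therefore give lower bounds. They close by asking for a systematic way to find degenerate motions. This leads to our question:

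***For an arbitrary motion, exactly which part of the rotational extrinsic parameter is unobservable?***

We answer it for smooth motions, constant biases and generic scenes. Table I compares the answer with [12].

- Theorems 1 and 4 bound and classify the unobservable DoF, whether or not the lever arm and time offset are estimated. They need three generic features, which is optimal for pure VIO (Sec. V-B).
- Theorems 2 and 4 list all degenerate motions for the state of [12], in which the lever arm and time offset are known.
- Theorems 3 and 5 treat calibration errors of any size for that state, using six generic features and no linearization.

**Table I. Unobservable rotational DoF (known lever arm and time offset, at least three generic features).**

| Motion | Pure VIO, [12] | Pure VIO, here | Global pose, [12] | Global pose, here |
|---|---|---|---|---|
| Straight translation, varying acceleration | ≥ 1 | **1** | ≥ 1 | **1** |
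| Straight translation, constant nonzero acceleration | ≥ 1 | **3** | ≥ 1 | **1** |
| Straight translation, constant nonzero velocity | 3 | 3 | ≥ 1 | **1** |
| Any other movement, constant IMU readings | – | **3** | – | **0 or 1** (Thm. 4) |
| Any other movement, nonconstant IMU readings | – | **0 or 1** (Thm. 2) | – | **0 or 1** (Thm. 4) |

We first reduce vision to a camera trajectory known up to similarity and then impose the inertial equations. This strategy comes from Jones and Soatto [13] and Hernandez, Tsotsos and Soatto [14]. Here we show that three generic features justify its linearized form for every motion.

The global-pose case reduces to hand-eye calibration with unknown scale. Singular motions of that problem were studied in [15], and an exact test for translations and scales, given the rotations, appears in [16]. The degeneracy of screw motions about a single line is classical in that field.

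## II. Notation

Write $R={}^G_IR$ and $p={}^Gp_I$ for the IMU pose, assumed smooth around a compact time interval $J$ of positive length that starts at $0$. Let $C={}^C_IR$ be the rotational extrinsic parameter, $\ell={}^Cp_I$ the lever arm, and $f_j$ the unknown static features. With known gravitational acceleration $g\neq0$,

$$\dot R=R[\omega]_\times,\qquad \ddot p=Ra+g. \tag{1}$$

The IMU reads $\omega+b_g$ and $a+b_a$, with constant unknown biases. The camera orientation and centre are

$$S=RC^T,\qquad c=p-Rr,\qquad\text{where } r=C^T\ell .$$

The camera measures the unit bearings $S^T(f_j-c)/|f_j-c|$ throughout $J$. **Pure VIO** has only these measurements. **Global-pose aided VIO** also measures $(R,p)$. There is no noise.

The **basic state** is that of [12], with several features allowed:

$$(R,\ b_g,\ \dot p,\ b_a,\ p,\ C,\ f_1,f_2,\dots).$$

An **extended state** also contains $\ell$, the camera time offset $t_d$, or both. An image stamped $t$ is taken at $t+t_d$, and we normalize the true offset to zero.

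Perturb $C$ to $C\exp(-[u]_\times)$. Let $U\subseteq\mathbb R^3$ consist of the $u$-blocks of all null vectors of the pure VIO observability matrix, stacked over $J$. Thus $\dim U$ is the number of unobservable rotational DoF. Every sufficiently fine sampling of $J$ gives the same $U$, because finitely many times attain the rank and moving them slightly cannot lower it.

For the basic state, let $\mathcal A$ be the set of $Y\in SO(3)$ such that some state with extrinsic rotation $CY$ reproduces all measurements on $J$ exactly. The global-pose counterparts are $U^g$ and $\mathcal A^g$.

We write $x\equiv y$ when $x-y$ is **constant in time**, and put

$$K=R^T\ddot R=[\dot\omega]_\times+[\omega]_\times^2 .$$

Given a unit vector $n$, let $x_\perp=x-(n\cdot x)n$. Note that $\omega_\perp=0$ exactly when $Rn$ is constant. The zero vector counts as parallel to every vector. We often use that $\sigma I_3+[u]_\times$ is invertible for real $\sigma\ne0$, and that $Y-sI_3$ is invertible for $Y\in SO(3)$ and $0<s\neq1$.

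A tuple of features is **generic** if it avoids a proper algebraic subset, which may depend on the motion. Unless stated otherwise, results on $U,U^g$ assume that the scene contains a generic triple. Results on $\mathcal A,\mathcal A^g$ assume that it contains a generic sextuple.

## III. Observability Investigation for Pure VIO

### A. Reduction of the observability matrix

Write $\delta R=[\vartheta]_\times R$, $\delta S=[\theta]_\times S$ and $\tau=-\delta t_d$. Linearization gives

$$\dot\vartheta=-R\,\delta b_g,\qquad \delta\ddot p=\vartheta\times Ra-R\,\delta b_a, \tag{2}$$

$$\theta=\vartheta+R(u-\tau\omega),\qquad \delta c=\delta p-\tau\dot p-\theta\times Rr-RC^T\delta\ell . \tag{3}$$

A perturbation is a null vector exactly when it changes no bearing to first order:

$$(f_j-c)\times\big(\delta f_j-\delta c-\theta\times(f_j-c)\big)=0\quad\text{for all } j,\ t. \tag{4}$$

For constants $w,o\in\mathbb R^3$ and $\sigma\in\mathbb R$, the *infinitesimal similarity*

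$$\theta=w,\qquad \delta c=o+w\times c+\sigma c \tag{5}$$

solves (4) with $\delta f_j=o+w\times f_j+\sigma f_j$.

**Lemma 1.** *Fix a continuous path $c$ and a finite-dimensional space $\mathcal V$ of functions $(\theta,\delta c)$ on $J$. For three generic features, every solution of (4) with $(\theta,\delta c)\in\mathcal V$ has the form (5).*

The proof is in Sec. VII. We apply the lemma to the space generated by (2) and (3), which does not depend on the features.

**Lemma 2.** *A vector $u$ lies in $U$ if and only if there are constants $\sigma,\tau\in\mathbb R$ and $m,h\in\mathbb R^3$ with $g\cdot h=\sigma|g|^2$ and*

$$u\times\omega+\tau\dot\omega\equiv0, \tag{6}$$

$$u\times a+\sigma a+\tau\dot a+Km+R^Th\equiv0. \tag{7}$$

*Here $\tau=0$ is required if $t_d$ is known, and $m=-\sigma r$ is required if $\ell$ is known.*

*Proof.* Put $m=C^T\delta\ell-\sigma r$. By (3), condition (5) is equivalent to

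$$\vartheta=w-R(u-\tau\omega),\qquad \delta p=o+w\times p+\sigma p+\tau\dot p+Rm. \tag{8}$$

Differentiating and using (1), we get

$$\dot\vartheta=R(u\times\omega+\tau\dot\omega),$$

$$\delta\ddot p-\vartheta\times Ra=R(u\times a+\sigma a+\tau\dot a+Km)+h,$$

where $h=w\times g+\sigma g$. Hence (2) holds for some constant bias perturbations exactly when (6) and (7) hold. As $w$ varies, $h$ covers the plane $g\cdot h=\sigma|g|^2$. ∎

### B. Number of unobservable DoF

**Theorem 1.** *For the basic state and every extended state:*

*(a) $\dim U=3$ if and only if $\omega$ and $a$ are both constant.*

*(b) $\dim U=2$ if and only if all of the following hold:*

- *$t_d$ is estimated, and $\omega$ is a nonzero constant;*
- *$a\equiv(I_3-NN^T)R^Tk$ for a constant unit vector $N\nparallel\omega$ and a constant nonzero $k\perp R\omega$;*
- *$R\omega$ is not horizontal, or $k=-g$, or both $k\parallel g$ and $N\perp\omega$.*

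*In case (b), $U=N^\perp$. In particular, with known time offset, any variation in the IMU readings gives $\dim U\le1$.*

We need some notation for constant $\omega=\Omega n$ with $\Omega\ne0$. Take a right-handed orthonormal basis $(e_1,e_2,n)$ and put $\varepsilon=e_1-ie_2$. Extend dot and cross products bilinearly to $\mathbb C^3$, so that $n\times\varepsilon=i\varepsilon$ and $\varepsilon\cdot\varepsilon=0$.

Call $x$ *sinusoidal with amplitude* $z$ if $x\equiv\operatorname{Re}(e^{-i\Omega t}z)$. The amplitude is unique. The function $R^Th$ is sinusoidal with amplitude $\lambda\varepsilon$, where $(R(0)^Th)_\perp=\operatorname{Re}(\lambda\varepsilon)$. Also,

$$z\cdot\varepsilon=z\cdot z=0\quad\Longrightarrow\quad z\in\mathbb C\varepsilon. \tag{9}$$

Indeed, the first equation gives $z=\alpha\varepsilon+\beta n$, and the second gives $\beta=0$.

*Proof of Theorem 1.* If the readings are constant, every $u$ solves (6)–(7) with the other unknowns zero.

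Now suppose the readings are not both constant and $\dim U\ge2$. The solutions form a linear space. We can therefore choose one with $u\ne0$ and $\tau=0$, and a second, marked by primes, with $0\ne u'\perp u$.

*Step 1: $\omega$ is constant.* Equation (6) gives $\dot\omega=\phi u$ for a scalar function $\phi$. Differentiating its primed version gives $\phi\,u'\times u+\tau'\dot\phi\,u=0$, so $\phi=0$. Consequently $K$ is constant and $a$ is not.

*Step 2: $\omega\neq0$.* Otherwise (7) gives $(\sigma I_3+[u]_\times)\dot a=0$, so $\sigma=0$ and $\dot a=\phi u$. The primed equation gives

$$\phi\,u'\times u+(\sigma'\phi+\tau'\dot\phi)u=0 .$$

Then $\phi=0$, a contradiction.

*Step 3: $a$ is sinusoidal.* If $\sigma\ne0$, this follows from (7). If $\sigma=0$, then $u\times a$ is sinusoidal, so $a=a_0+\phi u$ with $a_0$ sinusoidal. The component of the primed equation along $u'\times u$ shows that $\phi$ is sinusoidal too.

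*Step 4: the amplitude.* Let $z\ne0$ be the amplitude of $a$. For an arbitrary solution, (7) now reads

$$u\times z+\nu z+\lambda\varepsilon=0,\qquad \nu=\sigma-i\Omega\tau. \tag{10}$$

If $z\in\mathbb C\varepsilon$, the $n$-component of (10) gives $u\cdot\varepsilon=0$. Then $U\subseteq\mathbb Rn$, a contradiction. So $z$ and $\varepsilon$ are independent, and (9) shows that

$$q=z\times(z\times\varepsilon)=(z\cdot\varepsilon)z-(z\cdot z)\varepsilon\ne0 .$$

The dot product of (10) with $z\times\varepsilon$ gives $u\cdot q=0$ for all $u\in U$. Hence $U=N^\perp$ and $q\in\mathbb CN$ for a real unit vector $N$. This proves (a).

Since $q\cdot z=0$, we have $N\cdot z=0$. Also, $N$ lies in the span of $z$ and $\varepsilon$ but not in $\mathbb C\varepsilon$. Therefore

$$z=\alpha\big(\varepsilon-(N\cdot\varepsilon)N\big),\qquad \alpha\ne0,\quad N\cdot\varepsilon\ne0 .$$

This is the form of $a$ in (b), with $k=R(0)\operatorname{Re}(\alpha\varepsilon)$.

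*Step 5: when such a motion has $N^\perp\subseteq U$.* Choose $e_1$ so that $N=\sin\gamma\,e_1+\cos\gamma\,n$, where $\sin\gamma\ne0$. Write $u\in N^\perp$ as

$$u=xe_2+y(\cos\gamma\,e_1-\sin\gamma\,n).$$

Then $u\times z=-\alpha(x\cos\gamma+iy)N$, so (10) is equivalent to

$$\sigma=-x\cot\gamma,\qquad \Omega\tau=y/\sin\gamma,\qquad \lambda=-\nu\alpha .$$

Allowing $y\neq0$ requires $t_d$ to be estimated. The last equation fixes the part of $h$ orthogonal to $R\omega$ as $-\sigma k+\tau(R\omega)\times k$.

If $R\omega$ is not horizontal, the remaining component of $h$ can be chosen to satisfy $g\cdot h=\sigma|g|^2$. If it is horizontal, this constraint becomes

$$\sigma\,g\cdot(g+k)=\tau\,g\cdot\big((R\omega)\times k\big).$$

It holds for all $x,y$ exactly when $k\parallel g$ and either $k=-g$ or $\cos\gamma=0$. This proves both directions of (b). ∎

**Corollary 1.** *Under pure translation along a line with IMU-frame direction $d$, the basic and extended states have $U=\mathbb R^3$ if the acceleration is constant, and $U=\mathbb Rd$ otherwise.*

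*Proof.* Since $\dot a\parallel d$, the vector $u=d$ solves (6)–(7) with the other unknowns zero. Apply Theorem 1 with $\omega=0$. ∎

### C. All degenerate motions

**Lemma 3.** *Let $n$ be a unit vector and let $m,h$ be constant.*

*(a) If $\omega_\perp$ is a nonzero constant and $n\cdot R^Th$ is constant, then $R^Th$ is constant.*

*(b) If $\omega_\perp=0$ and $Km\equiv R^Th$, then both sides are constant.*

*Proof.* (a) The vector $x=R^Th$ obeys $\dot x=x\times\omega$, so $0=n\cdot\dot x=x\cdot(\omega_\perp\times n)$. Thus $x$ has fixed length and fixed components along two orthogonal directions. It takes at most two values and is continuous, so it is constant.

(b) Write $\omega=\dot\psi n$, and identify $n^\perp$ with $\mathbb C$ so that $n\times$ acts as $i$. Then $Km=(i\ddot\psi-\dot\psi^2)m_\perp$. The claim is clear if $m_\perp=0$ or $\psi$ is constant. Otherwise the hypothesis says

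$$i\ddot\psi-\dot\psi^2=\lambda e^{-i\psi}+\lambda_0$$

for complex constants $\lambda,\lambda_0$. On an interval where $\dot\psi\ne0$, differentiating the real part gives $-2\ddot\psi=\operatorname{Im}(\lambda e^{-i\psi})$. The imaginary part then gives $3\operatorname{Im}(\lambda e^{-i\psi})=-2\operatorname{Im}\lambda_0$. Since $\psi$ ranges over an interval, $\lambda=0$. ∎

**Theorem 2.** *For the basic state, a unit vector $n$ lies in $U$ if and only if $\omega_\perp$ is constant and at least one of the following holds.*

- **(D1)** *$a_\perp$ is constant.*
- **(D2)** *$\omega_\perp=0$ and $a_\perp\equiv R^Tk$ for a constant $k\perp Rn$, with $k\parallel g$ if $Rn$ is horizontal.*
- **(D3)** *$a\equiv(\sigma I_3+[n]_\times)^{-1}(\sigma Kr-R^Th)$ for a constant $h$ with $\sigma=g\cdot h/|g|^2\ne0$.*

*Proof.* Set $u=n$, $\tau=0$ and $m=-\sigma r$ in Lemma 2. Equation (6) says that $\omega_\perp$ is constant. For $\sigma\ne0$, equation (7) is (D3).

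For $\sigma=0$, it reads $n\times a\equiv-R^Th$ with $h\perp g$. Condition (D1) gives a solution with $h=0$. If $\omega_\perp\ne0$, then any solution has $n\cdot R^Th$ constant, and Lemma 3(a) yields (D1).

If $\omega_\perp=0$, the equation is equivalent to $a_\perp\equiv R^T(Rn\times h)$. As $h$ ranges over $g^\perp$, the vector $Rn\times h$ covers $\mathbb Rg$ if $Rn$ is horizontal, and all of $(Rn)^\perp$ otherwise. This is (D2). ∎

### D. Calibration errors of any size

**Lemma 4.** *Fix the motion. For six generic features, any camera trajectory $(S',c')$ and scene that give the same bearings satisfy $S'=QS$ and $c'=sQc+o$, for constants $Q\in SO(3)$, $s>0$ and $o\in\mathbb R^3$.*

This is a form of the classical uniqueness of structure from motion. Sec. VIII gives a proof that includes straight and stationary camera paths.

**Theorem 3.** *Consider the basic state. If both IMU readings are constant, then $\mathcal A=SO(3)$. Otherwise all elements of $\mathcal A$ are rotations about one common axis, and the following hold.*

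*(a) If $\omega_\perp$ and $a_\perp$ are constant for some $n$, then $\mathcal A$ is the full circle of rotations about $n$.*

*(b) Suppose that $R$ is not constant, and that $\omega_\perp=0$ and $a_\perp\equiv R^Tk$ for some $n$ and a constant nonzero $k\perp Rn$. Then $\mathcal A$ consists of the rotations $Y$ about $n$ such that*

$$|RYR^Tk-s(k+\bar g)|\le|g|\quad\text{for some } s\in\Sigma. \tag{11}$$

*Here $\bar g$ is the part of $g$ orthogonal to $Rn$. The set $\Sigma$ is $(0,\infty)$ if $n\cdot a$ and $Kr$ are constant, and $\{1\}$ otherwise. These rotations form an arc, possibly a point or the full circle.*

*(c) For every other motion, $\mathcal A$ has at most two elements. This bound is attained.*

*Proof.* By Lemma 4, a state with extrinsic rotation $CY$ and the same bearings has

$$R'=QRY,\qquad p'=Q\big(sp+(1-s)Rr\big)+o. \tag{12}$$

Conversely, (12) reproduces the bearings with $f_j'=sQf_j+o$. Its angular velocity is $Y^T\omega$, and its specific force is $Y^T\big(sa+(1-s)Kr+R^Th\big)$ with $h=sg-Q^Tg$. The biases absorb exactly the constant differences. Thus $Y\in\mathcal A$ if and only if, for some $s>0$ and $h$,

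$$Y\omega\equiv\omega,\qquad (Y-sI_3)a\equiv(1-s)Kr+R^Th,\qquad |h-sg|=|g|. \tag{13}$$

For constant readings, every $Y$ works with $s=1$ and $h=0$. Assume from now on that the readings are not both constant.

*The common axis.* If $\omega$ varies, every $Y\in\mathcal A$ fixes the values of $\dot\omega$, and we are done. So let $\omega$ be constant. Then $a$ varies and $(Y-sI_3)a\equiv R^Th$.

Suppose that $\omega=0$ or that the values of $\dot a$ span a line. Then $R^Th$ is constant: in the second case it lies on both a line and a sphere. Hence $Y\dot a=s\dot a$, so $s=1$ and $Y$ fixes the values of $\dot a$.

It remains to treat $\omega=\Omega n\ne0$ when the values of $\dot a$ span at least a plane. Now $Y\ne I_3$ forces the amplitude $\lambda\varepsilon$ of $R^Th$ to be nonzero. If also $s=1$, the range of $Y-I_3$ contains $n^\perp$, so $Y$ has axis $n$.

We may therefore assume that some solution has $Y\ne I_3$ and $s\ne1$. Then $a$ is sinusoidal, with an amplitude $z$ whose real and imaginary parts are independent. Every solution satisfies $Yz=sz+\lambda\varepsilon$, so $(s,\lambda)$ determines $Y$. Rotations preserve $z\cdot z$ and $|z|^2$, which gives

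$$(1-s^2)\,z\cdot z=2s\lambda\,z\cdot\varepsilon,\qquad (1-s^2)|z|^2=2s\operatorname{Re}(\lambda\,\bar z\cdot\varepsilon)+2|\lambda|^2 .$$

If $z\cdot\varepsilon=0$, the solution with $s\ne1$ gives $z\cdot z=0$, and $z\in\mathbb C\varepsilon$ by (9). Every $Y\in\mathcal A$ then maps $\varepsilon$ to a multiple of itself, so it is a rotation about $n$.

If $z\cdot\varepsilon\ne0$, then $\lambda=\kappa(1-s^2)/s$ with $\kappa=z\cdot z/(2z\cdot\varepsilon)$. Our assumed solution shows that $\kappa\ne0$. The value $s=1$ gives $Y=I_3$, and any other value must satisfy

$$|z|^2=2\operatorname{Re}(\kappa\,\bar z\cdot\varepsilon)+2|\kappa|^2(s^{-2}-1).$$

This has at most one positive root. So $\mathcal A$ has just one element besides the identity, and the axis is again common.

*Part (a).* Every rotation about $n$ satisfies (13) with $s=1$ and $h=0$. The common axis excludes all others.

*Part (b).* The argument above gives the axis $n$. Indeed, if $\omega$ is constant, then $a_\perp$ moves on a circle, so $\dot a$ spans at least a plane and any amplitude $z$ of $a$ has $z\cdot\varepsilon=0$.

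Let $\bar h$ be the part of $h$ orthogonal to $Rn$. For a rotation $Y$ about $n$, the matrix $RYR^T$ is constant, and the middle condition of (13) splits into

$$(1-s)\,n\cdot a\equiv0,\qquad R^T\big(RYR^Tk-sk-\bar h\big)\equiv(1-s)Kr .$$

By Lemma 3(b), and since $R$ is not constant, these hold exactly when $s\in\Sigma$ and $\bar h=RYR^Tk-sk$. The axial component of $h$ is free, so $|h-sg|=|g|$ is solvable exactly when (11) holds.

For each $s$, the inequality selects an empty set, the full circle, or an arc centred where $RYR^Tk$ points along $k+\bar g$. These sets are nested, so their union is an arc.

*Part (c).* Suppose $\mathcal A$ contains distinct $Y_1,Y_2\ne I_3$, with common axis $n$ and angles $\varphi_1,\varphi_2$. Then $\omega_\perp$ is constant, and

$$(Y_j-I_3)a+(1-s_j)(a-Kr)\equiv R^Th_j,\qquad j=1,2 .$$

Choose real $(\beta_1,\beta_2)\ne0$ with $\sum\beta_j(1-s_j)=0$. Combining the equations gives $Za\equiv R^Th$ for a constant $h$, where $Z=\sum\beta_j(Y_j-I_3)$.

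The map $Z$ kills $n$ and multiplies $n^\perp\cong\mathbb C$ by $\sum\beta_j(e^{i\varphi_j}-1)$. This number is nonzero, because three distinct points on a circle are not collinear. If $\omega_\perp\ne0$, Lemma 3(a) puts us in case (a). If $\omega_\perp=0$, inverting $Z$ on $n^\perp$ gives $a_\perp\equiv R^Tk$ with $k\perp Rn$, which is case (a) or (b). This proves the bound.

To attain it, take $r=0$, orthonormal vectors $e_1,n$, and a rotation $Y\ne I_3$ about $n$. Let $\omega=e_1+tn$ and $a=(Y-2I_3)^{-1}R^Tg$. Then (13) holds with $s=2$ and $h=g$. Since $\omega$ changes direction, case (b) does not apply. Case (a) would make $(R^Tg)_\perp$ constant. Then $R^Tg$ would be constant and parallel to $\omega$, which is also impossible. ∎

**Remark.** Under the assumptions of Theorem 3, any variation in the IMU readings determines $Cn$ globally for at least one IMU direction $n$. Only the angle about that direction can remain ambiguous.

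## IV. Observability Investigation for Global-pose aided VIO

Two kinds of motion matter here. Both have $\omega_\perp=0$ for a unit vector $n$.

- An **axial motion** has $\dot p\parallel Rn$. The IMU slides along a fixed line and spins about it, at arbitrary rates.
- A **turntable motion** has $R$ nonconstant and $p\equiv R\mu$ for a constant nonzero $\mu\perp n$. The radius vectors of the IMU and the camera are $\mu$ and $\mu_c=\mu-r_\perp$.

For a moving platform, these kinds are disjoint, and the motion determines $\pm n$ and $\mu$.

**Theorem 4.** *For the basic state and every extended state, $\dim U^g=3$ if $R$ and $p$ are constant, and $\dim U^g\le1$ otherwise.*

*For the basic state, a moving platform has $U^g\ne\{0\}$ exactly when its motion is axial, or is a turntable motion with $\mu_c\neq0$ and $\mu\cdot\mu_c=0$. In both cases $U^g=\mathbb Rn$.*

*Proof.* Global pose measurements impose $\vartheta=\delta p=0$, which satisfies (2) with unchanged biases. By Lemma 1 and (8), $u\in U^g$ exactly when

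$$R(u-\tau\omega)=w,\qquad (\sigma I_3+[w]_\times)p+\tau\dot p+Rm\equiv0 \tag{14}$$

is solvable, with $\tau$ and $m$ restricted as in Lemma 2. At rest every $u$ works.

If $\dim U^g\ge2$, choose two solutions as in Theorem 1. The first makes $Ru$ constant, so $\omega\parallel u$. In the second, the part of $R(u'-\tau'\omega)$ orthogonal to $Ru$ is $Ru'$, which is therefore constant. Hence $R$ is constant. Step 2 of Theorem 1, with $(w,p)$ in place of $(u,a)$, shows that $p$ is constant.

For the basic state and $u=n$, equation (14) says that $\omega_\perp=0$ and

$$(\sigma I_3+[Rn]_\times)p\equiv\sigma Rr .$$

For $\sigma=0$ this is axial motion. For $\sigma\ne0$ it says $p\equiv R\mu$, where $(\sigma I_3+[n]_\times)\mu=\sigma r_\perp$. Equivalently, $\mu\perp n$ and $n\times\mu=-\sigma\mu_c$. If $\mu=0$, the motion is axial. Otherwise a suitable $\sigma\neq0$ exists exactly when $\mu_c$ is nonzero and orthogonal to $\mu$. ∎

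**Theorem 5.** *For the basic state, $\mathcal A^g$ is:*

- *$SO(3)$ if the platform is at rest;*
- *the circle of rotations about $n$ for any other axial motion;*
- *a set of two rotations for a turntable motion with $0\ne2\mu\cdot\mu_c<|\mu_c|^2$;*
- *$\{I_3\}$ for every remaining motion.*

*Proof.* Set $R'=R$ and $p'=p$ in (12). Then $Y\in\mathcal A^g$ exactly when $Z=RYR^T$ is constant and

$$(Z-sI_3)p\equiv(1-s)Rr$$

for some $s>0$. At rest every $Y$ works.

Let the platform move, and let $Y\ne I_3$ have axis $n$. Then $Z$ is constant exactly when $\omega_\perp=0$. For $s=1$, the displayed equation says that the motion is axial, whatever the angle of $Y$. For $s\ne1$, it says

$$p\equiv R\mu,\qquad \mu\perp n,\qquad Y\mu=\mu+(s-1)\mu_c .$$

Again $\mu=0$ is axial. If $\mu\ne0$, then $Y\ne I_3$ requires $\mu_c\ne0$, and equality of lengths gives $s=1-2\mu\cdot\mu_c/|\mu_c|^2$. This value is positive and different from $1$ exactly under the stated condition. It then determines a unique $Y\ne I_3$. ∎

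**Remark.** On a turntable with nonzero orthogonal radius vectors, the two solutions merge. The observability matrix then has a rotational null direction although the calibration is globally unique.

## V. Results

The results below are analytical. We report no new experiments.

### A. Comments on results in [12]

For generic scenes, the null direction found in [12] is the only rotational one under straight translation with varying acceleration. With global pose measurements, it is the only one for every straight translation of a moving platform.

The discussion in [12] counts up to three unobservable DoF according to the nonzero entries of $Cd$. By Corollary 1 and Theorem 4, the affected roll, pitch and yaw angles describe a single rotation about $Cd$. The published data are consistent with this. In Case-2 of Table II of [12], the ratio of pitch error to roll error lies between $0.38$ and $0.45$ in all eleven runs.

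Lemma 2 also gives an automatic test of the kind requested in [12], for the rotational parameter. For the basic state, substitute $\sigma=g\cdot h/|g|^2$ and write the left sides of (6)–(7) as $L(t)(u,h)$, where $L(t)$ is a $6\times6$ matrix. Let $\bar L$ be its time average. Then $U$ is the projection onto $u$ of

$$\ker\int_J(L-\bar L)^T(L-\bar L)\,dt .$$

### B. Three features are necessary for pure VIO

Take the vertical straight translation $R=I_3$, $p=(e^t-t^2/4)g$, with the basic state. For three generic features, Corollary 1 gives $U=\mathbb Rg$. For a constant vector $\beta$, set

$$u=-2\beta,\qquad \vartheta=(t+2)\beta,\qquad \delta p=t\beta\times(p-f_1),\qquad \delta f_j=0 .$$

Equation (2) holds with $\delta b_g=-\beta$ and $\delta b_a=-3\beta\times g$. By (3), $\theta=t\beta$ and $\delta c=t\beta\times(c-f_1)$. The second factor in (4) is therefore $-t\beta\times(f_j-f_1)$.

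With one feature, every $\beta$ works and $U=\mathbb R^3$. With two features, $U$ contains both $g$ and $f_2-f_1$. Thus Theorem 1 fails for every pair of features not on a common vertical line.

### C. Examples

All examples use the basic state and pure VIO.

**Steady turning.** A vehicle circling at constant speed on level ground has constant IMU readings. Hence $U=\mathbb R^3$ and $\mathcal A=SO(3)$, although the platform both rotates and accelerates.

**Weaving without rotation.** Let $R=I_3$ and $p=(t,\sin t,0)^T$. Condition (D1) holds for the lateral axis. By Theorem 1, exactly the rotation about that axis is unobservable.

**An ambiguity that the observability matrix misses.** Let the IMU travel along a horizontal line with constant acceleration $A\ne0$. Let it pitch at a nonconstant rate about the horizontal axis $Rn\perp A$, and assume $r_\perp\ne0$. Then $a=R^Tk$ with $k=A-g$, and $Kr$ is not constant.

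Equation (6) leaves only $n$ as a candidate direction. Conditions (D1) and (D2) fail because $k\nparallel g$, and (D3) fails by Lemma 3(b). Hence $U=\{0\}$.

However, Theorem 3(b) applies with $\Sigma=\{1\}$. Condition (11) says that the angle between $RYR^Tk$ and $A$ is at most $\arctan(|g|/|A|)$. So $\mathcal A$ is an arc of length $2\arctan(|g|/|A|)$, with the true calibration at one endpoint.

## VI. Conclusion

For smooth motion, constant biases and generic scenes, we have replaced the straight-line lower bounds of [12] by exact conditions. With known time offset, pure VIO loses three rotational DoF when its IMU readings are constant, and at most one otherwise. For the basic state we have also listed the degenerate motions and described the nonlinear ambiguity, with and without global pose measurements. Two practical points follow:

- Excitation should be judged by the variation of the IMU readings. A curved path does not guarantee it.
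- Under rotation about a fixed axis, a rank test can miss an arc of exact solutions, so condition (11) should also be checked.

Nongeneric scenes and the nonlinear ambiguity of the extended states are not covered here.

# Supplementary Material

## VII. Proof of Lemma 1

Write $\xi=(\theta,\delta c)$, and enlarge $\mathcal V$ to contain the similarities (5). For a moving camera, we construct one triple for which these are the only solutions and then pass to generic triples.

**Step 1: one view of a fixed triangle.** We derive the classical danger cylinder [17]. Let the features be noncollinear, let $\delta f_j=0$, and let the camera be at a point $x$ distinct from them.

Equation (4) says that the rigid velocity field $W(y)=\delta c+\theta\times(y-x)$ satisfies $W(f_j)=\lambda_j(f_j-x)$ for some scalars $\lambda_j$. Since $(W(f_i)-W(f_j))\cdot(f_i-f_j)=0$,

$$A_{ij}\lambda_i+A_{ji}\lambda_j=0,\qquad A_{ij}=(f_i-x)\cdot(f_i-f_j).$$

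These three equations have determinant

$$\Delta(x)=A_{12}A_{23}A_{31}+A_{21}A_{32}A_{13}.$$

If $\Delta(x)\ne0$, then $W$ vanishes at three noncollinear points, so $\xi=0$ at this view.

The polynomial $\Delta$ depends only on the projection of $x$ onto the feature plane. Its cubic terms cancel, and it is positive at the circumcentre. It vanishes at each feature and at each feature's antipode on the circumcircle. If no two features are antipodal, these are six distinct points, so $\Delta$ is a nonzero multiple of the circle's equation. Its zero set is then the right cylinder over the circumcircle.

**Step 2: constant $c$.** Generic triples are noncollinear and have $\Delta(c)\ne0$. The difference $\xi(t)-\xi(0)$ solves the equations of Step 1, so it vanishes. A constant $\xi$ has the form (5) in this case.

**Step 3: a special triple for nonconstant $c$.** Choose a finite set $E\subset J$ such that an element of $\mathcal V$ vanishing on $E$ is zero. The path has infinitely many points, so we can choose distinct $x_1=c(t_1)$ and $x_2=c(t_2)$ outside $c(E)$.

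Choose a plane through $x_1,x_2$ such that no point of $c(E)$ projects orthogonally to $x_1$ or $x_2$. Only finitely many planes are excluded. Each projected point lies on at most one circle in this plane through $x_1,x_2$. Hence some such circle has a cylinder that misses $c(E)$.

Place three distinct features on this circle, different from $x_1,x_2$ and with no antipodal pair. Identify the circle with the unit circle in $\mathbb C$.

**Step 4: this triple admits only similarities.** Consider a solution of (4) at the times $E\cup\{t_1,t_2\}$. Translation along the plane's normal and tilting change the normal components of the $\delta f_j$ by an arbitrary affine function of $f_j$. In-plane translation and scaling do the same for their radial components. After subtracting a similarity, we may therefore assume $\delta f_j=iy_jf_j$ with $y_j$ real.

At time $t_k$, write the in-plane part of $\delta c$ as $(\rho_k+i\eta_k)x_k$, and let $\theta_k$ be the normal component of $\theta$. The normal component of (4) is

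$$\operatorname{Im}\frac{iy_jf_j-(\rho_k+i\eta_k)x_k}{f_j-x_k}=\theta_k .$$

The function $F_k(f)=i(f+x_k)/(f-x_k)$ is real on the circle. Also $f/(f-x_k)=(1-iF_k)/2$ and $x_k/(f-x_k)=(-1-iF_k)/2$. The equation thus becomes

$$y_j+\rho_kF_k(f_j)=2\theta_k-\eta_k .$$

Subtracting the cases $k=1,2$ shows that $\rho_1F_1-\rho_2F_2$ takes one value at three distinct points. It is rational of degree at most two, so it is constant. The poles of $F_1,F_2$ are distinct, so $\rho_1=\rho_2=0$.

The $y_j$ are therefore equal, and subtracting a rotation makes every $\delta f_j$ zero. Step 1 gives $\xi=0$ on $E$, and hence on $J$.

**Step 5: generic triples.** At the times $E\cup\{t_1,t_2\}$, equation (4) is a finite linear system on $\mathcal V\times\mathbb R^9$. Its coefficients are polynomials in the features. For every triple, its kernel contains the seven-dimensional space of similarities. Step 4 gives equality for one triple.

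A minor that attains the rank at this triple is thus a nonzero polynomial in the features. Wherever it does not vanish, the kernel consists exactly of the similarities. The special triple serves only to show that this polynomial is nonzero, so it need not be visible to the camera. ∎

## VIII. Proof of Lemma 4

We use three standard facts about semialgebraic sets [19]. A family of sets of dimension at most $e$, over a base of dimension $b$, has total dimension at most $b+e$. Projection does not increase dimension. A semialgebraic subset of $\mathbb R^{18}$ of dimension below $18$ lies in a proper algebraic subset.

Put the origin at $c(0)$. Let $x_*$ be a nonzero value of $c$ if there is one, and $0$ otherwise. Generic sextuples have the following properties.

**(i)** If $f_j-x'=\lambda_jZ(f_j-x)$ for all $j$, with $\lambda_j>0$ and $Z\in SO(3)$, then $x'=x$ and $Z=I_3$.

To see this, fix any other $(x,x',Z)$. The equation $(I_3-\lambda Z)(f-x)=x'-x$ has one solution for each positive $\lambda\ne1$, and at most a line of solutions for $\lambda=1$. Each feature is thus confined to a set of dimension at most one. The exceptional sextuples have dimension at most $9+6=15$.

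**(ii)** If $|y|=1$, $Z\in SO(3)$, and the epipolar polynomial [18]

$$q(f)=f\cdot\big(y\times Z(f-x_*)\big)$$

vanishes at all six features, then it vanishes identically. Here the exceptional sextuples have dimension at most $5+12=17$.

**(iii)** The features are not all collinear, and none lies in $\mathbb Rx_*$.

Now take a second reconstruction, and move it rigidly so that the camera poses agree at time $0$. Then $f_j'=\alpha_jf_j$ with $\alpha_j>0$. At a time when $c=x_*$, put $x'=c'$ and $Z=S'S^T$. Equality of bearings gives

$$\alpha_jf_j-x'=\beta_jZ(f_j-x_*),\qquad \beta_j>0. \tag{15}$$

If $x'=0$, property (i) gives $x_*=0$ and $Z=I_3$.

If $x'\ne0$, apply (ii) with $y=x'/|x'|$. The quadratic part of $q$ vanishes, so $[y]_\times Z$ is skew-symmetric. Its left kernel and norm force $[y]_\times Z=\pm[y]_\times$. Thus $Z$ is the identity or the half-turn about $y$. The linear part of $q$ then gives $x_*\parallel y$.

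By (iii), some feature lies off $\mathbb Ry$. For any such feature, the components of (15) orthogonal to $y$ give $Z=I_3$ and $\alpha_j=\beta_j$, because both coefficients are positive. It follows that $x'=\alpha_jx_*$, so $x_*\ne0$. By (iii), all features now lie off $\mathbb Ry=\mathbb Rx_*$. Hence all $\alpha_j$ equal one number $s>0$.

If the true camera centre is stationary, the first alternative holds at every time, and the poses agree. Otherwise the second alternative holds. After scaling the second reconstruction by $1/s$, its six features coincide with the true ones, and (i) shows that the poses agree at every time. ∎
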